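# Zero-Violation Safety With Approximately Known Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ray, Nakahira and Kar keep a fully actuated system with unknown drift safe using a dimension-independent number of samples. They assume that the singular vectors of the input matrix are known exactly. We determine the cost of a small fixed error $\varepsilon$ in these vectors. We consider deterministic sample-and-hold policies, a ball as the safe set, a bounded drift with no known Lipschitz constant, and a constant input matrix with known singular values and condition number at most $\kappa$. We ask for the least sampling rate that suffices in every dimension. If only the left singular vectors are inexact, this rate is bounded. If only the right ones are inexact and $0<\varepsilon\le 1/20$, it is $\exp\big((1+o(1))\sqrt{\tfrac12\ln\kappa\,\ln\ln\kappa}\big)$ as $\kappa\to\infty$. If both are inexact and $0<\varepsilon\le10^{-4}$, it is $\kappa^{\Theta(1/\ln(1/\varepsilon))}$ for large $\kappa$. The lower bounds use a dimension that grows with $\kappa$, and they allow nonlinear policies with unlimited memory and unbounded inputs.

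## I. Introduction

A controller that must never leave a safe set has little time to identify its plant. Ray, Nakahira and Kar [1] avoid identification by assuming that, in the decomposition $g=U\Sigma V^\top$ of the input matrix, $U$ and $V$ are known. Their safe action then comes from one instantaneous measurement, whatever the dimension and conditioning of $g$. In practice, $U$ and $V$ are known only up to a tolerance. This raises three questions:

1. Does a bounded sampling rate still suffice when the singular vectors are slightly wrong?
2. If not, what rate is necessary, and which policy attains it?
3. Do errors in $U$ and errors in $V$ cost the same?

We answer them for deterministic sample-and-hold policies, a constant input matrix, a bounded drift and a spherical safe set. As in [1], we seek guarantees that do not depend on the dimension. Let $\kappa$ bound the condition number of $g$, and let $\varepsilon$ be a small fixed error in operator norm. Theorem III.3 gives three regimes as $\kappa\to\infty$.

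1. *Inexact $U$, exact $V$:* a bounded rate suffices.
2. *Exact $U$, inexact $V$:* the optimal rate is $\exp\big((1+o(1))\sqrt{\tfrac12\ln\kappa\,\ln\ln\kappa}\big)$. The leading constant does not depend on $\varepsilon$.
3. *Both inexact:* the optimal rate is a power of $\kappa$, with exponent of order $1/\ln(1/\varepsilon)$. The lower bound holds even for a known constant drift.

Thus no fixed positive tolerance on $V$ permits a rate that is independent of both dimension and conditioning, even when the singular values are known exactly.

**Related Work.** The impossibility theorem of [1] concerns a policy that has no history and starts on the boundary of the safe set. Our policies have the whole sampled history and start at the center. Sufficient conditions for safety under unknown dynamics appear in [2]–[4]. Limits of adaptive and safe control have been proved for unknown scalar dynamics [5], [6], for black-box linear systems [7], and for learning before an irreversible action [8]. These works do not treat an approximately known singular value decomposition.

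The closest work in control is that of Skogestad, Morari and Doyle [9], who study ill-conditioned plants with input uncertainty under linear controllers. The qualitative fact that such plants are especially sensitive to input errors belongs to that literature. The closest complexity result is that of Dereziński, Epperly and Meyer [10]. They show that solving $gv=b$ from products with $g$ can take $\Omega(d)$ products in dimension $d$. Their hard matrix is a completely unknown orthogonal matrix, which becomes easy once approximate singular vectors are supplied. To our knowledge, the second and third rates above are new.

Our proofs adapt several known tools: the resisting oracle of Nemirovsky and Yudin [11], the determinant and entropy view of Bode's integral [12], [13], and the dilation of a contraction to an isometry [14]. The algorithm applies iterative refinement to a chain of shifted systems, in the spirit of recursive preconditioning [15].

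**Organization of the paper.** Section II gives the model. Section III states the fundamental limit, the algorithm and the resulting rates. Section IV gives an application to linear systems, and Section V concludes. The proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $\dot x_t^-$ for the left time derivative. All direct sums are orthogonal.

## II. Model and Problem Statement

**System model.** We consider
$$\dot x_t^+=f(x_t)+g\,u_t,\qquad x_t,u_t\in\mathbb R^d .\tag{1}$$
The drift $f$ is unknown. It is Lipschitz, with no known constant, and satisfies $|f|\le F$. The matrix $g=U\Sigma V^\top$ is constant and satisfies two assumptions.

1. *Assumption 1.* The policy knows orthogonal matrices $\hat U,\hat V$ such that the orthogonal factors $U,V$ obey $\|U-\hat U\|\le\varepsilon_U$ and $\|V-\hat V\|\le\varepsilon_V$.
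2. *Assumption 2.* The positive diagonal matrix $\Sigma$ is known and has condition number at most $\kappa$.

For $\varepsilon_U=\varepsilon_V=0$, these systems satisfy both assumptions of [1].

**Safety specifications.** The safe set is the ball of radius $\theta$ about $x_0=0$. The input is held constant over periods of length $T_s$. A *policy* is any deterministic rule that selects the next input from the values of $x$ and $\dot x^-$ at all sampling instants so far. No derivative is available at time zero, and inputs are unconstrained.

We measure time in units of $T_s$ and length in units of $FT_s$. Then the period is $1$, the drift obeys $|f|\le1$, and the safe radius is
$$R=\frac{\theta}{FT_s}.$$
So $R$ is also the sampling rate in units of $F/\theta$. After orthogonal changes of the state and input coordinates, $\hat U=\hat V=I$. The overall scale of $\Sigma$ can be absorbed into $u$.

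**Problem statement and design objectives.** We want the least rate at which one policy is safe for every plant consistent with its knowledge.

**Definition II.1.** For a given $\Sigma$, take the infimum of all $R$ for which some policy ensures $|x_t|\le R$ for all $t\ge0$ and all admissible $f,U,V$. Let $\mathsf R_d(\kappa;\varepsilon_U,\varepsilon_V)$ be the supremum of this quantity over $d\times d$ matrices $\Sigma$ satisfying Assumption 2. The *dimension-free rate* is $\mathsf R=\sup_d\mathsf R_d$.

Lower bounds on $\mathsf R$ carry over to larger plant classes, such as those with state-dependent $g$ or uncertain singular values. Our upper bounds are for constant $g$.

## III. Safe Control Algorithm

We first state the fundamental limit. A weak direction of $g$ needs a large input, and an error in $V$ leaks part of that input into the strong directions. The policy must measure and cancel this leak. Each measurement is corrupted by the drift or by the error in $U$, and each cancelling input leaks in turn. The following theorem, proved in Appendix VII, quantifies the cost.

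**Theorem III.1 (Fundamental limit).** Let $0<\varepsilon\le1$ and $q\ge2$, and let $R\ge1$ be an integer. Set
$$\delta=\frac{\varepsilon^2}{144},\qquad J=\lceil\log_q4R\rceil,\qquad \rho_0=\frac{16q}{\delta^2}\Big(\frac6\delta\Big)^{2q},$$
and let $d\ge(J+3)(12R+1)$.

(a) If $\kappa\ge(R\rho_0)^{J+1}$, then $\mathsf R_d(\kappa;0,\varepsilon)\ge R$.

(b) If $\kappa\ge25\rho_0^{\,J}$, then $\mathsf R_d(\kappa;\varepsilon,\varepsilon)\ge R$. This holds even if the drift is a known constant vector.

The required dimension is only $O(R\ln 2R)$. On these instances the necessary rate is therefore at least the dimension divided by a logarithmic factor.

We now describe the policy. Scale the input so that $I\preceq\Sigma\preceq\kappa I$. Choose $K>1$, $0<\gamma\le1/6$ and an integer $n\ge2$, and define
$$D=\Big\lceil\log_K\frac{3\kappa}{\gamma}\Big\rceil,\qquad a=\frac{4K}{\gamma},\qquad \mu_j=K^j-1,\qquad \Theta_j=(\Sigma+\mu_{j+1}I)(\Sigma+\mu_jI)^{-1}.$$
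The procedure $\mathrm{Solve}_j(b)$ approximately solves $(g+\mu_jI)v=b$. It calls the solver for the next, better conditioned, shift and tests each answer on the plant.

**Algorithm 1: Recursive probing and correction**

*Each epoch:* read the current state $\bar x$, compute $v=\mathrm{Solve}_0(-\bar x)$, and play $v$ for one period.

*Procedure* $\mathrm{Solve}_j(b)$:

1. If $j=D$, return $b/\mu_D$.
2. Set $v\leftarrow0$ and $r\leftarrow b$.
3. Repeat $n$ times, stopping early if $r=0$:
   - Set $z\leftarrow\Theta_jr$ and $\Delta\leftarrow\mathrm{Solve}_{j+1}(z)$.
   - *Probe:* play $a\Delta/|z|$ for one period and record the displacement $h$. Then play $-a\Delta/|z|$ for one period.
   - Set $v\leftarrow v+\Delta$ and $r\leftarrow r-|z|h/a-\mu_j\Delta$.
4. Return $v$.

**Theorem III.2 (Safety and recovery).** Let $\varepsilon_U,\varepsilon_V\le1/20$, and suppose that
$$2\varepsilon_V+3K\varepsilon_U\le\gamma,\qquad K(3\gamma)^n\le\gamma/2.\tag{2}$$
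Let $g=(I+E')\Sigma(I+E)$ for any matrices with $\|E'\|\le\varepsilon_U$ and $\|E\|\le\varepsilon_V$. From any $x_0$, Algorithm 1 ensures throughout epoch $m=0,1,\dots$ that
$$|x_t|\le\gamma^m|x_0|+11n^D+16K/\gamma .$$

The proof is in Appendix VI. Taking $E'=U-I$ and $E=V^\top-I$ covers Assumption 1. Optimizing the two theorems gives our main result, proved in Appendix VIII.

**Theorem III.3 (Dimension-free rates).**

1. For $0\le\varepsilon<1$ and every $\kappa$,
$$1\le\mathsf R(\kappa;\varepsilon,0)\le\frac1{1-\varepsilon}.$$
2. For fixed $0<\varepsilon\le1/20$, as $\kappa\to\infty$,
$$\ln\mathsf R(\kappa;0,\varepsilon)=(1+o(1))\sqrt{\tfrac12\ln\kappa\,\ln\ln\kappa}.$$
3. For fixed $0<\varepsilon\le10^{-4}$ and all sufficiently large $\kappa$,
$$\kappa^{1/(25\ln(1/\varepsilon))}\le\mathsf R(\kappa;\varepsilon,\varepsilon)\le\kappa^{3/\ln(1/\varepsilon)}.$$

## IV. Application to Linear Systems With an Approximate SVD

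When the drift is known, one exact derivative sample is one product $gu$. Finding an input that cancels half of the drift is then a problem in linear algebra. The third rate persists in this problem, which has no noise and no constraint on the probes.

**Theorem IV.1.** Fix $0<\varepsilon\le10^{-4}$. Consider deterministic algorithms that receive $b,\hat U,\Sigma,\hat V$, with $\varepsilon_U=\varepsilon_V=\varepsilon$, and access $g$ only through products $u\mapsto gu$. Let $N(\kappa)$ be the least number of products that suffices, in every dimension, to output $v$ with $|gv-b|\le|b|/2$. For all sufficiently large $\kappa$,
$$\kappa^{1/(25\ln(1/\varepsilon))}\le N(\kappa)\le\kappa^{3/\ln(1/\varepsilon)}.$$

The proof is in Appendix VIII.

## V. Conclusion and Future Work

In the sampled model, a rate that is uniform in dimension and conditioning survives small errors in the left singular vectors. It survives no fixed error in the right singular vectors, and errors on both sides make it polynomial in the condition number.

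We have not determined the rate in a fixed dimension, the rate for randomized policies, or the constant in the third exponent. The hard drift in Theorem III.1(a) varies on the scale of one sampling step, so that bound does not cover drifts with a known small Lipschitz constant. Extending Algorithm 1 to state-dependent input matrices is also open.

## APPENDIX

## VI. Proof of Theorem III.2

Write $g_j=g+\mu_jI$. Since $\Sigma\succeq I$, we have $I\preceq\Theta_j\preceq KI$. We need two lemmas.

**Lemma VI.1.** For every $j\ge0$ and every $v$,
$$|gv|\le3|g_{j+1}v|,\qquad |(\Theta_jg_j-g_{j+1})v|\le\gamma|g_{j+1}v|.$$

*Proof.* Let $\mu=\mu_{j+1}$ and $y=\Sigma(I+E)v$. The vector
$$(\Sigma+\mu I)^{-1}(y+\mu v)=v+(\Sigma+\mu I)^{-1}\Sigma Ev$$
has norm at least $\frac{19}{20}|v|$. Hence $\mu|v|\le\frac{20}{19}|y+\mu v|$ and $|y|\le\frac{39}{19}|y+\mu v|$. Since $g_{j+1}v=y+\mu v+E'y$, we get $|g_{j+1}v|\ge0.89\,|y+\mu v|$. Therefore
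$$\mu|v|\le2|g_{j+1}v|,\qquad |y|\le3|g_{j+1}v|.\tag{3}$$
The first claim follows from $gv=g_{j+1}v-\mu v$.

For the second claim, the definition of $\Theta_j$ gives
$$(\Theta_jg_j-g_{j+1})v=(\Theta_j-I)(g-\Sigma)v=(\Theta_j-I)(\Sigma Ev+E'y).$$
Here $\|(\Theta_j-I)\Sigma\|\le\mu$ and $\|\Theta_j-I\|\le K$. By (3), the norm is at most $(2\varepsilon_V+3K\varepsilon_U)|g_{j+1}v|$. Now apply (2). ∎

**Lemma VI.2.** $\mathrm{Solve}_j(b)$ returns $v$ with $|g_jv-b|\le\gamma|b|$. Every probing input $u$ that it plays satisfies $|gu|\le4a$.

*Proof.* We use downward induction on $j$. For $j=D$, the relative error is at most $\|g\|/\mu_D\le2\kappa/\mu_D\le\gamma$.

Let $j<D$ and consider one iteration. By induction, $|g_{j+1}\Delta-z|\le\gamma|z|$. Lemma VI.1 gives $|g\Delta|\le3(1+\gamma)|z|\le4|z|$, which is the bound on the probe.

The drift contributes at most $1$ to $h$. So the measurement error $\zeta=|z|h/a-g\Delta$ satisfies $|\zeta|\le|z|/a$. The updated value of $\Theta_jr$ is
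$$z^+=(z-g_{j+1}\Delta)-(\Theta_jg_j-g_{j+1})\Delta-\Theta_j\zeta,$$
and consequently
$$|z^+|\le\big(\gamma+\gamma(1+\gamma)+\gamma/4\big)|z|\le3\gamma|z|\le|z|/2.$$

Initially $|z|\le K|b|$. By (2), the final $r$ has norm at most $K(3\gamma)^n|b|\le\gamma|b|/2$. The norms of the measurement errors sum to at most $2K|b|/a=\gamma|b|/2$. The true residual $b-g_jv$ equals the final $r$ plus the sum of these errors, which proves the claim. ∎

*Proof (Theorem III.2).* An epoch contains at most $n+\dots+n^D\le2n^D$ probes, so it lasts at most $P=5n^D$ periods. The two control displacements in each probe cancel exactly. By Lemma VI.2, the states at the starts of consecutive epochs satisfy $|\bar x_{m+1}|\le\gamma|\bar x_m|+P$. Hence $|\bar x_m|\le\gamma^m|x_0|+\frac65P$.

During the probes, $|x_t|\le|\bar x_m|+P+4a$. The same bound holds in the last period, because $|\bar x_m+s\,gv|\le|\bar x_m|$ for $0\le s\le1$ by convexity. Substituting the values of $P$ and $a$ finishes the proof. ∎

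## VII. Proof of Theorem III.1

We first prove a query lower bound for perturbations that need not be orthogonal. We then reproduce its answers with a plant satisfying Assumptions 1 and 2.

**Lemma VII.1.** Let $0<\delta'\le\delta\le1/144$ and $q\ge2$. Let $J\ge1$ and $1\le T\le q^J$ be integers, and set
$$\rho=\frac{16q}{\delta\delta'}\Big(\frac6\delta\Big)^{2q}.$$
Let $H=H_0\oplus\dots\oplus H_J$ with $\dim H_i\ge3T+1$. Let $\Sigma$ act as $\rho^i$ on $H_i$, and let $b\in H_0$ be a unit vector.

Consider any deterministic rule that chooses $v_0,\dots,v_{T-1}\in H$, each from the earlier answers $Gv_s$. There is a matrix $G=(I+E')\Sigma(I+E)$, with $\|E\|\le2\delta$ and $\|E'\|\le2\delta'$, for which
$$|Gv-b|>\tfrac12\qquad\text{for every }v\in\operatorname{span}\{v_0,\dots,v_{T-1}\}.$$

*Proof.* **Step 1: a model operator.** Let $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_J$, where each $\mathcal H_i$ is a separable infinite-dimensional real Hilbert space. Choose linear isometries $S_i,S_i':\mathcal H\to\mathcal H_i$ and infinite-dimensional subspaces $\mathcal F_i$ such that
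$$\mathcal H_i=\mathcal F_i\oplus\operatorname{ran}S_i\oplus\operatorname{ran}S_i'.$$
In both $H$ and $\mathcal H$, write $\Pi_i$ for the projection onto level $i$, and let $\Sigma=\sum_i\rho^i\Pi_i$. On $\mathcal H$, define
$$W_i=\sum_{j=0}^J2^{-|i-j|}\Pi_j,\qquad \mathcal E=\delta\sum_iS_iW_i,\qquad \mathcal E'=\delta'\sum_iS_i'W_i.$$
Since $\sum_i|W_iv|^2\le\frac53|v|^2$, we have $\|\mathcal E\|\le2\delta$ and $\|\mathcal E'\|\le2\delta'$. Put $Y=\Sigma(I+\mathcal E)$ and $\mathcal G=(I+\mathcal E')Y$. Then
$$\Pi_i\mathcal G=\rho^i\Pi_i+Z_i,\qquad\text{where } Z_i=\delta\rho^iS_iW_i+\delta'S_i'W_iY.\tag{4}$$
The range of $Z_i$ is orthogonal to $\mathcal F_i$.

**Step 2: answering the queries.** We maintain subspaces $L_i\subset H_i$ and an isometry $\iota$ on $\bigoplus_iL_i$ that maps $L_i$ into $\mathcal H_i$. Initially its domain is spanned by $b$, and $\iota b\in\mathcal F_0$. On receiving $v_t$, we do the following.

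- For each $i$ with $\Pi_iv_t\notin L_i$, enlarge $L_i$ to contain $\Pi_iv_t$. Map the new orthonormal basis vector to a unit vector of $\mathcal F_i$ that is orthogonal to the previous range. Put $\hat v_t=\iota v_t$.
- For each $i$ with $Z_i\hat v_t\notin\iota L_i$, use one unused dimension of $H_i$ to extend $\iota$ so that its range contains $Z_i\hat v_t$.
- Answer $\iota^{-1}\mathcal G\hat v_t$, which is well defined by (4).

By induction, this procedure has the causality property
$$\Pi_i\hat v_t\in\mathcal F_i\oplus\operatorname{span}\{Z_i\hat v_s:s<t\}.\tag{5}$$

After the last query, extend $\iota$ so that its range also contains every $\Pi_i\mathcal E\hat v_t$. In total, at most $3T+1$ dimensions of each $H_i$ are used. Extend $\iota$ by zero to $H$, and set $E=\iota^*\mathcal E\iota$ and $E'=\iota^*\mathcal E'\iota$.

The map $\iota$ commutes with $\Sigma$, and its range contains $(I+\mathcal E)\hat v_t$, $Y\hat v_t$ and $\mathcal G\hat v_t$. So the single matrix $G=(I+E')\Sigma(I+E)$ reproduces all the answers. It remains to show that $|\mathcal Gv-\iota b|>1/2$ on $X=\operatorname{span}\{\hat v_t\}$. Let $m=\dim X\le T$. We may assume $m\ge1$.

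**Step 3: a volume inequality at each level.** Fix $i$. Diagonalizing two positive definite quadratic forms simultaneously gives a basis $h_1,\dots,h_m$ of $X$ with two properties. The vectors $W_iYh_k$ are orthonormal, and the vectors $\rho^iW_ih_k$ are orthogonal, with lengths $s_{1,i}\ge\dots\ge s_{m,i}>0$. By (4), the vectors $Z_ih_k$ are orthogonal and
$$|Z_ih_k|^2=\delta^2s_{k,i}^2+\delta'^2.$$

Since $|\Pi_iv|\le|W_iv|$ for all $v$, we have both
$$|\Pi_i\mathcal Gh_k|\le|Z_ih_k|+s_{k,i}\qquad\text{and}\qquad|\Pi_i\mathcal Gh_k|\le|\Pi_iYh_k|+\delta'\le2.$$
Therefore
$$\frac{|\Pi_i\mathcal Gh_k|}{|Z_ih_k|}\le\psi(s_{k,i}),\qquad\text{where }\psi(s)=\min\Big\{1+\frac s{\delta'},\ \frac2\delta,\ \frac2{\delta s}\Big\}.\tag{6}$$

Form a second basis $\hat v_{t_1},\dots,\hat v_{t_m}$ of $X$ by discarding each query that lies in the span of earlier ones. By (4) and (5), the orthogonal projection of $\Pi_i\mathcal G\hat v_{t_k}$ onto $Z_iX$ equals $Z_i\hat v_{t_k}$ plus a combination of the $Z_i\hat v_{t_l}$ with $l<k$. A unit triangular transformation preserves $m$-dimensional volume, and a projection cannot increase it. So the images of this basis under $\Pi_i\mathcal G$ span at least as much volume as its images under $Z_i$.

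A change of basis multiplies both volumes by the same factor. Passing to the basis $(h_k)$ and applying Hadamard's inequality gives $\prod_k|\Pi_i\mathcal Gh_k|\ge\prod_k|Z_ih_k|$. By (6),
$$\sum_{k=1}^m\ln\psi(s_{k,i})\ge0\qquad(0\le i\le J).\tag{7}$$
This is a finite-horizon analogue of Bode's sensitivity inequality.

**Step 4: summing over levels.** The numbers $s_{k,i}$ are the Courant–Fischer values of the ratio $\rho^i|W_iv|/|W_iYv|$ on $X$. Since $\frac12|W_iv|\le|W_{i+1}v|\le2|W_iv|$ for all $v\in\mathcal H$,
$$s_{k,i+1}\ge(\rho/4)\,s_{k,i}\ge2q\,s_{k,i}.\tag{8}$$

Suppose that some $v\in X$ has $|\mathcal Gv-\iota b|\le1/2$. Since $\iota b\in\mathcal F_0$, equation (4) gives $\langle v,\iota b\rangle=\langle\mathcal Gv,\iota b\rangle\ge1/2$, so $|W_0v|\ge1/2$. Also $|W_0Yv|\le|Yv|\le\frac{3/2}{1-2\delta'}\le2$. Hence $s_{1,0}\ge1/4$.

Set $\tau=\delta'/(2q)$ and $\ell=\ln(6/\delta)$. Let $p_k$ be the first level $i$ with $s_{k,i}\ge\tau$, or $J+1$ if there is none. Then $p_1=0$. We bound
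$$C_k=\sum_{i=0}^Jq^{-i}\ln\psi(s_{k,i})$$
using (8) and the three entries of $\psi$ in turn. Write $p=p_k$.

- For $i=p-j$ with $j\ge1$, we have $s_{k,i}<\tau(2q)^{1-j}$. The corresponding term is at most $q^{-i}s_{k,i}/\delta'\le q^{-p}2^{-j}$.
- The term $i=p$, if present, is at most $q^{-p}\ln(2/\delta)$. So the terms with $i\le p$ sum to at most $\ell q^{-p}$.
- For $i>p$, we have $s_{k,i}\ge\rho\tau/4$. So $\ln\psi(s_{k,i})\le\ln\frac{16q}{\delta\delta'\rho}=-2q\ell$.

Thus $C_k\le-\ell q^{-p_k}$ if $p_k<J$, and $C_k\le\ell q^{-J}$ otherwise. It follows that
$$\sum_kC_k\le-\ell+(T-1)\ell q^{-J}<0,$$
which contradicts (7). ∎

The next lemma lets us pass from isometries on a subspace to orthogonal matrices.

**Lemma VII.2.** Let $X\subset\mathbb R^d$ be a subspace, and let $O:X\to\mathbb R^d$ be a linear isometry with $|Ov-v|\le\eta|v|$, where $\eta<1$. Then $O$ extends to an orthogonal matrix within $3\eta$ of $I$.

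*Proof.* For $z\in X^\perp$ and $v\in X$, we have $|\langle z,Ov\rangle|=|\langle z,Ov-v\rangle|\le\eta|z||v|$. So the orthogonal projection $P:X^\perp\to(OX)^\perp$ satisfies $|Pz-z|\le\eta|z|$, and its singular values lie in $[1-\eta,1]$. Its polar factor $O'$ is an isometry onto $(OX)^\perp$ with $|O'z-z|\le2\eta|z|$. Then $O\oplus O'$ is orthogonal and lies within $\sqrt5\,\eta$ of $I$. ∎

*Proof (Theorem III.1).* Let $T=4R$ and $c=1-4\delta$. We use the following parameters, where $\rho$ agrees with Lemma VII.1.

| Case | $\delta'$ | $\rho$ | $\lambda_-$ | $\lambda_+$ | $c_0$ |
|---|---|---|---|---|---|
| (a) | $\delta/R$ | $R\rho_0$ | $\delta/R$ | not used | $c$ |
| (b) | $\delta$ | $\rho_0$ | $1/5$ | $5\rho^J$ | $1$ |

Split the coordinates as $\mathbb R^d=H_-\oplus H\oplus H_+$, with $H$ and $b$ as in Lemma VII.1. Give $H_-$ and $H_+$ dimension at least $3T+1$, except that $H_+=\{0\}$ in case (a). Extend $\Sigma$ by $\lambda_\pm$ on $H_\pm$. Its condition number is at most $\kappa$ in both cases. Let $\Pi$ be the projection onto $H$.

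**A virtual run.** Fix a policy. Feed it the states
$$x_0=0,\qquad x_{t+1}=x_t+\tilde Gu_t+b/2,\qquad\text{where }\tilde G=c_0G\Pi+\Sigma(I-\Pi),\tag{9}$$
together with the derivatives $\dot x_{t+1}^-=x_{t+1}-x_t$. This defines a deterministic rule that queries $G$ at $v_t=\Pi u_t$. Take $G$ from Lemma VII.1. Put $X=\operatorname{span}\{u_0,\dots,u_{T-1}\}$.

The component of $b$ orthogonal to $G\Pi X$ has length greater than $1/2$. Its unit direction $\nu\in H$ satisfies
$$\langle\nu,x_{t+1}-x_t\rangle>1/4\qquad(0\le t<T).\tag{10}$$
In particular $|x_T|>R$. We now construct an admissible plant on which the policy fails.

**The right singular vectors.** For $u\in X$, write $v=\Pi u$ and $y=\Sigma(I+E)v$. Then $|v|/2\le|y|\le2\rho^J|v|$. The quadratic form
$$\alpha(v)=|v|^2-c^2|(I+E)v|^2$$
lies between $2\delta|v|^2$ and $12\delta|v|^2$.

Suppose that $\alpha=\alpha_-+\alpha_+$ on $\Pi X$, with both forms positive semidefinite. The splitting is chosen below, with $\alpha_+=0$ in case (a). There are enough dimensions to choose linear maps $B_\pm:\Pi X\to H_\pm$ whose ranges are orthogonal to $X$ and which satisfy $|B_\pm v|^2=\alpha_\pm(v)$. Define
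$$Ou=(u-v)+c(I+E)v+B_-v+B_+v.$$
The four terms are orthogonal, so $|Ou|=|u|$. Moreover,
$$|Ou-u|^2\le(36\delta^2+12\delta)|v|^2\le16\delta|u|^2.$$
By Lemma VII.2, $O$ extends to an orthogonal matrix $V^\top$ with $\|V-I\|\le12\sqrt\delta=\varepsilon$. On $X$,
$$\Sigma V^\top u=\Sigma(u-v)+cy+\lambda_-B_-v+\lambda_+B_+v,\tag{11}$$
where the last term is absent in case (a).

**Case (b).** The form $\beta(v)=|(I+E')y|^2-c^2|y|^2$ lies between $2\delta|y|^2$ and $12\delta|y|^2$. Hence $\alpha/24\le\beta\le24\rho^{2J}\alpha$, and both forms
$$\alpha_-=\frac{\lambda_+^2\alpha-\beta}{\lambda_+^2-\lambda_-^2},\qquad \alpha_+=\frac{\beta-\lambda_-^2\alpha}{\lambda_+^2-\lambda_-^2}$$
are positive semidefinite. They satisfy $\alpha_-+\alpha_+=\alpha$ and $\lambda_-^2\alpha_-+\lambda_+^2\alpha_+=\beta$.

Compare (11) with $\tilde Gu=\Sigma(u-v)+(I+E')y$. We get $|\Sigma V^\top u|=|\tilde Gu|$ and
$$|\Sigma V^\top u-\tilde Gu|^2\le(36\delta^2+12\delta)|y|^2\le16\delta|\tilde Gu|^2.$$
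By Lemma VII.2, the isometry $\Sigma V^\top u\mapsto\tilde Gu$ extends to an orthogonal matrix $U$ with $\|U-I\|\le\varepsilon$. Then $g=U\Sigma V^\top$ agrees with $\tilde G$ on $X$. With the known drift $f\equiv b/2$, the true plant reproduces (9) and leaves the safe set.

**Case (a).** Take $\alpha_-=\alpha$ and $g=\Sigma V^\top$, so that $U=I$. The drift will supply the difference
$$\xi_t=\tilde Gu_t-gu_t=cE'y_t-\lambda_-B_-v_t.$$
Let $t^*$ be the first $t<T$ with $|gu_t|>3R$, or $T$ if there is none. For $t<t^*$, equation (11) gives $|y_t|\le3R/c\le4R$. Hence
$$|\xi_t|\le(2\delta'+2\lambda_-)|y_t|\le16\delta\le1/9.$$

Set $\xi_{-1}=0$. For integers $0\le t<t^*$ and $s\in[0,1]$, define
$$w(t+s)=b/2+\xi_t+(1-s)(1-3s)(\xi_{t-1}-\xi_t).$$
The function $w$ is Lipschitz and satisfies $|w|\le1$. Its mean over $[t,t+1]$ and its value at $t+1$ both equal $b/2+\xi_t$. So the solution of $\dot x=w+gu_t$ has exactly the sampled states and left derivatives of (9), up to time $t^*$.

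By (10), this solution satisfies $\langle\nu,\dot x\rangle\ge\frac14-\frac29>0$. Time along it is therefore a Lipschitz function $\sigma$ of $\langle\nu,x\rangle$. Extend $\sigma$ by constants to the whole line, and set
$$f(x)=w\big(\sigma(\langle\nu,x\rangle)\big).$$
If $t^*=0$, take $f=0$ instead. This is an admissible drift, and the true plant reproduces the virtual run up to time $t^*$.

If $t^*=T$, then $|x_T|>R$. Otherwise, the next period moves the state by more than $3R-1\ge2R$, so one of its two endpoints is unsafe. ∎

## VIII. Proofs of Theorems III.3 and IV.1

*Proof (Theorem III.3).* **Part 1.** The first input is chosen with no information about $f$. For a unit vector $b$, one of the drifts $f\equiv\pm b$ therefore gives $|x_1|\ge1$.

For the upper bound, play $u_t=-\Sigma^{-1}x_t$. Since $V=I$,
$$|x_{t+s}|\le(1-s+s\varepsilon)|x_t|+s\qquad(0\le s\le1).$$
So the state stays in the ball of radius $1/(1-\varepsilon)$.

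**Part 2.** Let $\Lambda=\sqrt{\frac12\ln\kappa\,\ln\ln\kappa}$, so that $\ln\Lambda=(\frac12+o(1))\ln\ln\kappa$.

For the upper bound, take $\gamma=1/6$, $K=e^\Lambda$ and $n=\lceil\log_212K\rceil$. These satisfy (2), and
$$D\ln n=(1+o(1))\frac{\ln\kappa}{\Lambda}\ln\Lambda=(1+o(1))\Lambda.$$
Theorem III.2 gives $\ln\mathsf R\le(1+o(1))\Lambda$.

For the lower bound, fix $0<\chi<1$. Take $R=\lceil e^{\chi\Lambda}\rceil$ and $q=\ln R/\ln\ln R$. Since $\varepsilon$ is fixed, $\rho_0=R^{o(1)}$ and $J=(1+o(1))\ln R/\ln\ln R$. Thus
$$\ln\big[(R\rho_0)^{J+1}\big]=(1+o(1))\frac{(\ln R)^2}{\ln\ln R}=(\chi^2+o(1))\ln\kappa.$$
For large $\kappa$, Theorem III.1(a) applies and gives $\ln\mathsf R\ge\chi\Lambda$. Now let $\chi\to1$.

**Part 3.** For the upper bound, take $K=1/(10\sqrt\varepsilon)$, $\gamma=\sqrt\varepsilon/2$ and $n=2$. These satisfy (2), and $K\ge\varepsilon^{-1/4}$. Hence
$$2^D=O_\varepsilon\big(\kappa^{4\ln2/\ln(1/\varepsilon)}\big).$$
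Since $4\ln2<3$, Theorem III.2 gives the stated bound for large $\kappa$.

For the lower bound, take $q=2$ and $R=\lceil\kappa^{1/(25\ln(1/\varepsilon))}\rceil$. Then
$$\rho_0=41472\cdot144^6\,\varepsilon^{-12}\le\varepsilon^{-17}.$$
Since $17/(25\ln2)<0.99$,
$$25\rho_0^{\,J}\le25\rho_0(4R)^{\log_2\rho_0}=O_\varepsilon(\kappa^{0.99}).$$
So Theorem III.1(b) applies for large $\kappa$. ∎

*Proof (Theorem IV.1).* For the upper bound, run $\mathrm{Solve}_0(b)$ with the parameters of Part 3, replacing each probe by one exact product. It uses at most $2^{D+1}$ products, and Lemma VI.2 gives the required accuracy.

For the lower bound, take $q$ and $R$ as in Part 3. Take $\Sigma$, $b$ and $T=4R$ as in case (b) of Appendix VII. Suppose that an algorithm uses fewer than $T$ products. Treat its output $v$ as one more query, and answer all queries with $\tilde G$ from (9). Lemma VII.1 supplies a matrix $G$ with
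$$|\tilde Gv-b|\ge|G\Pi v-b|>1/2.$$
The construction in case (b) gives an admissible $g$ that agrees with $\tilde G$ on every query, including $v$. The algorithm fails on this $g$, so $N(\kappa)\ge4R$. ∎
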